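# The Number of Support Sets in Random Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support set of a binary data set is a set of attributes on which no positive example agrees with a negative one. We study the number $X(K)$ of support sets of size $K\to\infty$ among $n$ attributes, for $m_T$ positive and $m_F\ge m_T$ negative random examples. Boros, Horiyama, Ibaraki, Makino and Yagiura solved the equation $\mathbf E(X(K))=1$ to first order when $m_T,m_F=o(2^{3K/5})$. We determine the threshold at which support sets actually cease to exist, without this restriction on the sample sizes. Unless the two classes are extremely unbalanced, we also prove a Poisson limit law, together with $\mathbf{Prob}(X(K)=0)=e^{-\mathbf E(X(K))}+o(1)$. In the only regime where the expectation can give the wrong first-order threshold, we compute the right one.

## 1 Introduction

Suppose that a phenomenon is observed through a set $T\subseteq\{0,1\}^n$ of positive examples and a set $F\subseteq\{0,1\}^n$ of negative examples. Let $V=\{1,\dots,n\}$, and write $T[S]$ and $F[S]$ for the projections on $S\subseteq V$. The set $S$ is a *support set* if $T[S]\cap F[S]=\emptyset$. If the examples are patients and the attributes are genetic markers, for instance, a small support set suggests that a few markers explain the disease. This suggestion carries weight only if random data of the same size would have no such set.

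Boros, Horiyama, Ibaraki, Makino and Yagiura [4] therefore studied the number $X(K)$ of support sets of size $K$ when $m_T$ positive and $m_F$ negative examples are drawn uniformly and independently. Their threshold theorem (Theorem 3 of their report) says that, if $m_T,m_F=o(2^{3K/5})$, then $\mathbf E(X(K))=1$ implies

$$m_Tm_F=(1+o(1))\,2^K\ln\binom nK. \tag{1}$$

This leaves two questions open. A large expectation does not show that a support set is likely to exist, and the theorem is silent about larger samples. We answer both. (The approximation ratio $1-1/e$, also obtained in [4], has since been replaced by tight ratios in [3], and we do not pursue it.)

Let $m_T\le m_F$. We assume throughout that $m_Tm_F=o(2^n)$, so that $T$ and $F$ are disjoint with probability tending to one. Our main result, Theorem 1, is a Poisson law for $X(K)$ whenever

$$m_F\le 2^K\max\{\gamma K,\ m_T/K^{12}\} \tag{2}$$

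for a constant $0<\gamma<\ln2$. This allows samples of any size whose class ratio is at most $2^K/K^{12}$. The constant $\ln2$ cannot be increased. For $m_T,m_F=o(2^{3K/4})$, the theorem sharpens (1) as follows:

$$m_Tm_F=2^K\Big(\ln\binom nK+x+o(1)\Big)\quad\Longrightarrow\quad \mathbf{Prob}(X(K)=0)\to e^{-e^{-x}}.$$

Theorems 2 and 3 remove (2) and give the first-order threshold in all remaining cases. The expectation predicts it correctly if $m_T\to\infty$ or $n/K\to\infty$. If both are bounded, the prediction can fail, and we give the correct formula.

Support sets are called *tests* in the Russian literature, where their number and length for almost all tables have long been studied [13, 1, 10]. This is the closest earlier work besides [4]. We have not been able to compare hypotheses in detail with these papers or with the journal version of [4]. We therefore claim no priority for the first-order threshold, or the law of large numbers for $X(K)$, in the range where (1) is valid. The case $m_T=1$ is random set covering (see [14, 5]). Keys of random databases are treated in [6], patterns in random data in [8], and an analogous Poisson law for random satisfiability in [11].

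Our proofs use the size-bias coupling of the Stein–Chen method [2] and Han's entropy inequality [7]. The main step is to show that a support set rarely shares an attribute with another one, even when many examples have equal projections.

## 2 Random data sets

In this section we fix the model and state three lemmas, whose proofs are in the Appendix.

The data set is a matrix of independent fair bits with $n$ columns, $m_T$ positive rows and $m_F$ negative rows. Let $X_S$ indicate that $S$ is a support set, let $S_0=\{1,\dots,K\}$, and abbreviate

$$a=m_T,\quad b=m_F,\quad N=2^K,\quad \beta=b/N,\quad u=ab/N,\quad L=\ln\binom nK,$$

$$p=\mathbf E(X_{S_0}),\qquad \lambda=-\ln p,\qquad \mu=\mathbf E(X(K))=e^{L-\lambda}.$$

All limits are for $K\to\infty$, under the standing assumptions

$$n>K,\qquad 1\le a\le b,\qquad ab=o(2^n). \tag{3}$$

Thus $L\to\infty$ and $u=o(2^{n-K})$. We write *whp* for "with probability tending to one", and pass to subsequences freely in proofs.

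The $N$ possible projections on a given $K$-set are called *cells*. If $t=|T[S_0]|$ is the number of cells occupied by positive rows, then

$$p=\mathbf E\,(1-t/N)^b. \tag{4}$$

For $a\le N/2$, put $p_0=(1-a/N)^b$.

**Lemma 1**

(i) *If $a\le N/2$ and $\theta=b/(N-a)$, then $0\le\ln(p/p_0)\le(e^\theta-1)a^2/(2N)$.*

(ii) *If $b\le N/2$, then $\lambda=u+O((u+u^2)/N)$.*

(iii) *In all cases, $\lambda=a\ln(1+b/a)+b\ln(1+a/b)+O(N+\beta)$.*

(iv) *If $\beta>\max\{K/2,\,a/K^{12}\}$, then $\lambda\sim\Lambda$, where $\Lambda=\beta+(a-1)\min\{\beta,\ln N\}$.*

Call a nonnegative integer random variable $Z$ with mean $\nu$ *Poisson-like* if

$$\sup_{0\le s\le1}\big|\mathbf E(s^Z)-e^{-\nu(1-s)}\big|\to0. \tag{5}$$

This holds trivially if $\nu\to0$. Both functions in (5) are nonnegative and nondecreasing in $s$. Hence it suffices to check (5) on the range $\nu(1-s)\le c$ for each fixed $c$.

**Lemma 2** *Let $Z=\sum_{|S|=K}Z_S$ be a sum of indicators whose joint law is invariant under permutations of $V$, with mean $\nu>0$. Let $Z^*$ have the law of $Z$ given $Z_{S_0}=1$. If the two can be coupled so that $(Z^*-1-Z)/\nu\to0$ in probability, then $Z$ is Poisson-like.*

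Let $h_j=\binom Kj\binom{n-K}j/\binom nK$ be the fraction of $K$-sets $S$ with $|S\setminus S_0|=j$.

**Lemma 3** *If $0\le v\le1.5L$ and $v=o(2^{n-K})$, then $\sum_{j=1}^{K-1}h_j(e^{v2^{-j}}-1)\to0$.*

## 3 Small data sets

We first treat the case in which $u$, the expected number of pairs not separated by $S_0$, is polynomial in $K$. Here $S_0$ can be made a support set by redrawing a few negative rows.

**Lemma 4** *If $u\le K^{14}$ and $u\le1.2L$, there is a Poisson-like variable $Z\le X(K)$ with mean $\nu=\binom nKp_0$.*

**Proof:** Note that $a\le\sqrt{ab}\le K^7\sqrt N$. For a $K$-set $S$, let $C_S=\{x\mid x[S]\in T[S]\}$, and let $q_S\le a/N$ be its density in $\{0,1\}^n$. Given the positive rows, mark each $S$ with probability $p_0/(1-q_S)^b$, independently of everything else. Let $Z_S$ indicate that $S$ is a marked support set. Then $\mathbf{Prob}(Z_S=1)=p_0$, whatever the positive rows are.

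Consequently, conditioning on $Z_{S_0}=1$ does not change the law of the positive rows or of the other marks. We realize this conditioning by marking $S_0$ and replacing every negative row in $C_{S_0}$ by an independent uniform vector outside $C_{S_0}$. Then $Z^*-1-Z$ equals the number of sets $S\ne S_0$ gained, minus the number lost, minus $Z_{S_0}$. The last term has mean $p_0=o(\nu)$.

Given $Z_S=1$, each negative row is replaced by a vector in $C_S$ with probability at most $(a/(N-a))^2$. The expected number of lost sets is therefore $O(\nu ua/N)=o(\nu)$.

If $S$ is gained, then some original negative row lies in $C_S$, and all such rows lie in $C_{S_0}$. Let $q$ be the density of $C_S\cap C_{S_0}$. Given the positive rows, $S$ is gained with probability at most

$$\frac{p_0}{(1-q_S)^b}\big[(1-q_S+q)^b-(1-q_S)^b\big]\le p_0\big(e^{bq/(1-a/N)}-1\big). \tag{6}$$

For $I\subseteq S_0$, let $\Gamma_I$ count the ordered pairs of positive rows, not necessarily distinct, that agree on $I$. If $I=S\cap S_0$ has size $K-j$, then $q\le\Gamma_I2^{-j}/N$. As $I$ grows, $\Gamma_I$ is nonincreasing, while $2^{|I|}\Gamma_I$ is nondecreasing by the Cauchy–Schwarz inequality.

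Put $j_0=\lfloor K/100\rfloor$. There are at most $N^{0.1}$ subsets of $S_0$ of size $K-j_0$, and each has $\mathbf E(\Gamma_I-a)\le a^2N^{-0.99}$. By Markov's inequality, all of them satisfy $\Gamma_I\le1.1a$, except with probability at most $10aN^{-0.89}=o(1)$. On this event, the two monotonicity properties give $bq\le1.1u2^{-\min\{j,j_0\}}$ for every $S$. By (6), the conditional mean of the number of gained sets is at most

$$\nu\sum_{j\ge1}h_j\big(\exp(1.2u2^{-\min\{j,j_0\}})-1\big).$$

This is $o(\nu)$, by Lemma 3 for $j\le j_0$ and by $u2^{-j_0}\to0$ for $j>j_0$. Lemma 2 completes the proof. ■

**Lemma 5** *Let $u\le(1-\varepsilon)L$ for a fixed $\varepsilon>0$. If $u\le K^{14}$ or $a=1$, then $X(K)\ge1$ whp.*

**Proof:** In both cases $-\ln p_0\sim u$, so $\binom nKp_0\to\infty$. The first case follows from Lemma 4 and (5) with $s=0$. If $a=1$ and $|S\setminus S_0|=j$, then

$$\mathbf E(X_SX_{S_0})=(1-2/N+2^{-j}/N)^b\le p^2e^{1.2u2^{-j}},$$

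and the left side equals $p^2$ when $j=K$. Lemma 3 gives $\mathbf{Var}(X(K))/\mu^2\le1/\mu+o(1)$, and Chebyshev's inequality applies. ■

## 4 Large data sets

For larger samples we redraw columns instead of rows. Throughout this section we assume

$$a\ge K^{12}\beta,\qquad u\ge K^{12}, \tag{7}$$

and put $\sigma=9\beta+3K$. Let $Q$ be the law of the columns in $S_0$, conditioned on $S_0$ being a support set.

### 4.1 Partition of the positive rows

Group the positive rows into *blocks* according to their cells. Let $\pi$ be the resulting partition, $t$ its number of blocks, and $\omega$ its *profile*, the multiset of block sizes. Write $Q_\pi$ and $Q_\omega$ for the corresponding conditional laws. Under $Q_\pi$, the blocks occupy uniformly random distinct cells, and the negative rows are independent and uniform on the other $N-t$ cells.

Call $\pi$ *regular* if all its blocks have size at most $\sigma$, and

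$$t\le4N/5,\qquad \beta t\le\lambda+K,\qquad Q(\omega)\ge N^{-2\sigma}.$$

**Lemma 6** *Under $Q$, the partition is regular whp. For large $K$ and every regular $\pi$,*

$$\lambda=\Omega(K^{10}\sigma),\qquad \beta t\le2\lambda,\qquad \beta a\le2\sigma\lambda. \tag{8}$$

**Proof:** The first column equals the vector of labels with probability $2^{-a-b}$, so $p\ge4^{-b}$. By (4),

$$Q(t>4N/5)\le(4/5)^b,\qquad Q(\beta t>\lambda+K)\le e^{-K}.$$

The probability $Q(\pi)$ is proportional to $W(t)=N(N-1)\cdots(N-t+1)(N-t)^b$. For $t\le4N/5$ and large $N$,

$$W(t+1)/W(t)\ge\big(1-1/(N-t)\big)^b\ge e^{-6\beta}.$$

Consider the partitions with $t\le4N/5$ that have a block larger than $\sigma$. Such a block can be split in two in at least $2^{\sigma-2}$ ways, and any partition arises from at most $N^2$ such splittings. Hence these partitions have total probability at most $N^2e^{6\beta}2^{2-\sigma}\le4/N$.

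At most $(N+1)^\sigma$ profiles have all block sizes at most $\sigma$. Those among them with $Q(\omega)<N^{-2\sigma}$ therefore have total probability $o(1)$. This proves the first claim.

Finally, $\sigma\le12\max\{\beta,K\}$, so (7) gives

$$\beta a/\sigma^2\ge\min\{a/\beta,\ u/K^2\}/144\ge K^{10}/144.$$

A regular partition satisfies $\lambda+K\ge\beta t\ge\beta a/\sigma$, and (8) follows. ■

### 4.2 Completion of a subset

For $I\subseteq S_0$, let $\xi_I$ denote the columns in $I$, and define

$$Y_I=-\ln\mathbf{Prob}(X_{S_0}=1\mid\xi_I).$$

Thus $e^{-Y_I}$ is the probability that $K-|I|$ fresh random columns complete $I$ to a support set. We regard $Y_I$ as a function of $\xi_I$ and bound it from below under $Q_\pi$. The next two lemmas hold uniformly over regular $\pi$ and sets $I$ of size $1\le i\le K-1$.

**Lemma 7** $\displaystyle \mathbf E_{Q_\pi}(Y_I)\ge\frac{K-i}{K-1}\,\lambda-O(K\sigma).$

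**Proof:** Permuting the positive rows does not change $Y_I$, so we may work under $Q_\omega$. Let $P$ be the uniform law. Let $H_i$ be the entropy of $i$ columns under $Q_\omega$, and let $D_i=i(a+b)\ln2-H_i$ be their relative entropy with respect to $P$. By Bayes' rule and the nonnegativity of relative entropy,

$$\lambda-\mathbf E_{Q_\omega}(Y_I)=\mathbf E_{Q_\omega}\ln\frac{Q(\xi_I)}{P(\xi_I)}\le\mathbf E_{Q_\omega}\ln\frac{Q_\omega(\xi_I)}{P(\xi_I)}=D_i.$$

The columns are exchangeable, and conditioning reduces entropy. Hence $H_{i+1}-H_i$ is nonincreasing; this is Han's argument [7]. So $D_i$ is convex in $i$, and

$$D_i\le D_1+\frac{i-1}{K-1}D_K,\qquad D_K=-\ln\big(p\,Q(\omega)\big)\le\lambda+2K\sigma.$$

It remains to show that $D_1=O(\sigma)$. Write the first column with entries $\pm1$, and let $A$ and $B$ be its sums over the positive and the negative rows. Given $(A,B)$, the column is uniform among the vectors with these sums. The entropy bound for binomial coefficients gives $\binom a{(a+A)/2}\ge2^ae^{-A^2/a}/(a+1)$, and likewise for $b$. Therefore

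$$D_1\le2\ln(b+1)+\mathbf E(A^2)/a+\mathbf E(B^2)/b.$$

The signs of two different blocks have mean product $-1/(N-1)<0$. Hence $\mathbf E(A^2)\le\sigma a$, and the sum $C$ of the $t$ block signs satisfies $\mathbf E(C^2)\le t$. Given the positive rows, the negative entries are independent with mean $-C/(N-t)$. Thus

$$\mathbf E(B^2)\le b+b^2t/(N-t)^2\le b(1+25\beta).$$

Since $\ln(b+1)\le K+\beta$, we obtain $D_1=O(\sigma)$. ■

The following concentration estimate is proved in the Appendix.

**Lemma 8** *There is an absolute constant $c_0>0$ such that, for all $x>0$,*

$$Q_\pi\big(Y_I<\mathbf E_{Q_\pi}(Y_I)-x\big)\le3\exp\Big(-\frac{c_0x^2}{K^4\sigma\lambda}\Big).$$

**Lemma 9** *If (7) holds and $\lambda\le L+O(1)$, then $X(K)$ is Poisson-like.*

**Proof:** Take $x=\lambda/(4K^2)$ in Lemma 8. By (8), the bound is $e^{-\Omega(K^2)}$, so we may take a union over all $I\subseteq S_0$. Moreover,

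$$\frac{K-i}{K-1}\ge1-\frac iK+\frac1{K^2},\qquad K\sigma=O(\lambda/K^9).$$

By Lemmas 6 and 7, whp under $Q$,

$$Y_I\ge\Big(1-\frac{|I|}K\Big)\lambda+\frac{\lambda}{2K^2}\qquad\text{for all }\ \emptyset\ne I\subsetneq S_0. \tag{9}$$

Replace the columns in $S_0$ by an independent sample from $Q$, and let $X^*$ be the new number of support sets of size $K$. Sets disjoint from $S_0$ are unaffected. The expected number of original support sets meeting $S_0$ is at most $\mu K^2/n$. This is $o(\mu)$, because $K\ln n\ge L=\Omega(K^{10})$.

At most a fraction $(K/n)^{|I|}$ of all $K$-sets contain $I$. Given new columns that satisfy (9), the expected number of support sets $S\ne S_0$ meeting $S_0$ is therefore at most

$$\mu\sum_{\emptyset\ne I\subsetneq S_0}\Big(\frac Kn\Big)^{|I|}e^{\lambda-Y_I}\le\mu\,e^{-\lambda/(2K^2)}\Big(1+\frac Kn e^{\lambda/K}\Big)^K.$$

Since $\lambda\le K\ln(en/K)+O(1)$, the last factor is at most $4^K$ for large $K$. By (8), the whole expression is $o(\mu)$. Hence $(X^*-1-X(K))/\mu\to0$ in probability, and Lemma 2 applies. ■

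## 5 Thresholds for support sets

We now combine the two preceding sections. The smallest support set has size at most $K$ exactly when $X(K)\ge1$, so the results also describe this minimum size. Assumption (3) remains in force.

### 5.1 The Poisson law

**Theorem 1** *Suppose that $m_F\le2^K\max\{\gamma K,\,m_T/K^{12}\}$ for a constant $0<\gamma<\ln2$. Then $X(K)$ is Poisson-like. In particular,*

$$\mathbf{Prob}(X(K)=0)=e^{-\mathbf E(X(K))}+o(1).$$

*If $\mathbf E(X(K))$ has a finite limit, then $X(K)$ converges in law to the Poisson distribution with that mean. If $\mathbf E(X(K))\to\infty$, then $X(K)/\mathbf E(X(K))\to1$ in probability.*

**Proof:** We may assume that $\mu$ is bounded away from zero, that is, $\lambda\le L+O(1)$. If (7) holds, Lemma 9 applies. Otherwise the hypothesis leaves two cases:

- $a\ge K^{12}\beta$ and $u<K^{12}$, which forces $\beta<1$;
- $a<K^{12}\beta$, which forces $\beta\le\gamma K$.

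In both cases $u\le K^{14}$ and $\beta\le\gamma K$ for large $K$. Then $\theta\sim\beta$ in Lemma 1(i). The upper bound there is $O(ua/N)$ if $\beta\le1$. If $\beta>1$, then $a\le K^{14}$, and the bound is at most $K^{28}e^{(\gamma+o(1))K}/N$. Both tend to zero, so $p\sim p_0$.

It follows that $u\le-\ln p_0\le L+O(1)$. Lemma 4 now gives a Poisson-like $Z\le X(K)$ with mean $\nu\sim\mu$. When $\mu(1-s)$ is bounded,

$$0\le\mathbf E(s^Z)-\mathbf E(s^{X(K)})\le(1-s)(\mu-\nu)=o(1).$$

Hence $X(K)$ is Poisson-like. The three consequences follow from (5) with $s=0$, with fixed $s$, and with $s=e^{-x/\mu}$ for fixed $x>0$, respectively. ■

Lemma 1(ii) makes this explicit in a range that contains that of (1).

**Corollary 1** *If $m_T,m_F=o(2^{3K/4})$, then*

$$\mathbf{Prob}(X(K)=0)=\exp\Big(-\binom nKe^{-m_Tm_F/2^K}\Big)+o(1).$$

**Proof:** Here $u=o(\sqrt N)$, so $\lambda=u+o(1)$. ■

### 5.2 Arbitrary sample sizes

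When the negative class is very large, it can be best to use attributes on which all positive rows agree. The expectation still gives the first-order threshold if such attributes are plentiful.

**Theorem 2** *Suppose that $m_T+n/K\to\infty$, and fix $\varepsilon>0$. If $\lambda\le(1-\varepsilon)L$, then $X(K)\ge1$ whp. If $\lambda\ge(1+\varepsilon)L$, then $X(K)=0$ whp.*

**Proof:** The second claim is Markov's inequality. For the first, Theorem 1 lets us assume $\beta>\max\{K/2,a/K^{12}\}$. By Lemma 1(iv), $\Lambda\le(1-\delta)L$ for large $K$, where $\delta=\varepsilon/2$.

If $\beta\le\ln N$, then $\Lambda=u\le K^{14}$, and Lemma 5 applies. Otherwise

$$\beta+(a-1)\ln N\le(1-\delta)L.$$

As $L\le K\ln(en/K)$, the hypothesis now forces $n/K\to\infty$, and hence $L/K\to\infty$. For $n'=\lceil n2^{-a}\rceil$ we get

$$K\ln(n'/K)\ge L-K-a\ln N\ge\beta+\delta L-2K\ge\beta+\delta L/2.$$

Thus $n'/K\to\infty$ and $\beta\le(1-\delta/2)\ln\binom{n'}K$.

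The number of columns that are constant on the positive rows is binomial with mean $n2^{1-a}\sim2n'$, so it is at least $n'$ whp. The first $n'$ such columns form a random data set with one positive row and $b$ negative rows. It satisfies (3), because $\beta\le n'=o(2^{n'-K})$. By Lemma 5, it has a support set of size $K$ whp. ■

By Lemma 1, the threshold $\lambda\sim L$ takes the following forms.

| Range | Threshold |
|---|---|
| $m_F=o(2^K)$ | $m_Tm_F\sim2^KL$ |
| $m_T/2^K\to\infty$ and $m_F/m_T=o(2^K)$ | $m_T\ln(1+m_F/m_T)+m_F\ln(1+m_T/m_F)\sim L$ |
| $m_F>2^K\max\{K\ln2,\ m_T/K^{12}\}$ | $m_F/2^K+(m_T-1)K\ln2\sim L$ |

For example, if $m_T=m_F$ and $L/2^K\to\infty$, random support sets persist until $m_T+m_F\sim\log_2\binom nK$. This exceeds the sample size suggested by (1) by an unbounded factor.

### 5.3 Few positive examples and few attributes

Up to subsequences, the only case left is that $m_T$ is fixed and $n/K$ converges. Let $g(x)=x\ln x-(x-1)\ln(x-1)$ for $x>1$, and $g(x)=0$ for $0\le x\le1$.

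**Theorem 3** *Let $m_T=a$ be fixed and $n/K\to c\in[1,\infty)$. Fix $\varepsilon>0$ and put*

$$\tau=\max_{t=1,\dots,a}\ \frac{g(c\,2^{t-a})}{t}.$$

*If $m_F\le(\tau-\varepsilon)K2^K$, then $X(K)\ge1$ whp. If $m_F\ge(\tau+\varepsilon)K2^K$, then $X(K)=0$ whp.*

**Proof:** For a partition $\pi$ of the positive rows into $t(\pi)$ blocks, let $n_\pi$ count the columns that are constant on every block. Whp $n_\pi=(c2^{t(\pi)-a}+o(1))K$ for all of the boundedly many $\pi$. Given such positive rows, Stirling's formula bounds the mean of $X(K)$ by

$$\sum_\pi\binom{n_\pi}Ke^{-\beta t(\pi)}\le\sum_\pi e^{t(\pi)(\tau K-\beta)+o(K)}.$$

This proves the second claim.

For the first, we may assume $\tau>\varepsilon$. Choose a maximizing $t$, a partition $\pi$ with $t$ blocks, and $1<c'<c2^{t-a}$ with $g(c')>t(\tau-\varepsilon)$. Whp $n_\pi\ge n'=\lfloor c'K\rfloor$. The first $n'$ columns counted by $n_\pi$ form a random data set with $t$ positive rows. Since $t\beta=O(K)=o(2^{n'-K})$ and $\ln\binom{n'}K\sim g(c')K$, Lemma 5 applies to it. ■

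If $c=1$, then $\tau=0$, and the transition lies in the range of Theorem 1.

Theorem 3 also shows that Theorem 1 is false for every $\gamma>\ln2$. Take $a=2$ and $c>2$, and put $\tau'=g(c)-\ln2$. Since $g(c)>2\ln2$ and $g'(x)>1/x$ for $x>1$,

$$\tau=\max\{g(c)/2,\ g(c/2)\}<\tau'.$$

Let $\beta/K$ tend to a point of $(\tau,\tau')$. Then $\mu\ge\binom nKN^{-1}(1-1/N)^b$ grows exponentially in $K$, although $X(K)=0$ whp. Finally, $\tau'\to\ln2$ as $c\downarrow2$.

## 6 Conclusion and discussion

We have determined, for $K\to\infty$ and all parameters satisfying (3), the first-order threshold at which random data lose their support sets of size $K$. Under (2), the limit law is determined as well. Three questions are not settled here.

1. Outside (2), we obtain only the first-order threshold. It would be interesting to find the limit law there.
2. The exponent 12 in (2) has not been optimized.
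3. Our proofs use the symmetry of the cells. Biased or dependent attributes would require further ideas.

## Appendix: Proofs of lemmas

**Proof of Lemma 1:** Let $R=a-t$. Given the earlier rows, the $r$-th positive row repeats a cell with probability at most $(r-1)/N$. Hence, for $\theta\ge0$ and integers $r\ge0$,

$$\mathbf E(e^{\theta R})\le\exp\big((e^\theta-1)a^2/(2N)\big),\qquad \mathbf{Prob}(R\ge r)\le(a^2/N)^r. \tag{10}$$

(i) On $[0,a]$, the derivative of $-b\ln(1-t/N)$ lies between $\beta$ and $\theta=b/(N-a)$. By (4),

$$\mathbf E(e^{\beta R})\le p/p_0\le\mathbf E(e^{\theta R}). \tag{11}$$

Now apply (10).

(ii) Here $a/N\le\beta\le1/2$, so $\theta=\beta+O(\beta^2)$ and $\beta a^3/N^2\le u^2/N$. Also

$$\mathbf E(R)=a-N+N(1-1/N)^a\ge\binom a2/N-a^3/(6N^2).$$

By (i), (11) and Jensen's inequality, $\ln(p/p_0)=\beta a^2/(2N)+O((u+u^2)/N)$. Subtract this from $-\ln p_0=u+\beta a^2/(2N)+O(u^2/N)$.

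(iii) The set $S_0$ is a support set exactly when some set of cells contains all positive rows and no negative row. Thus $p_*\le p\le2^Np_*$, where

$$p_*=\max_{t=1,\dots,N-1}(t/N)^a(1-t/N)^b.$$

Over real $t$, the maximum is attained at $Na/(a+b)\le N/2$, and its negative logarithm is $a\ln(1+b/a)+b\ln(1+a/b)$. Rounding $t$ up increases the latter by at most $2\beta$.

(iv) Placing all positive rows in one cell gives $p\ge N^{1-a}(1-1/N)^b$. If $\beta\le\ln N$, then $a\le K^{13}$ and $p\ge p_0=e^{-(1+o(1))u}$. Hence $\lambda\le(1+o(1))\Lambda$.

For the converse, suppose first that $a\le K^{15}$. By (4) and (10),

$$p\le\sum_{r=0}^{a-1}(a^2/N)^re^{-\beta(a-r)}\le a\exp\big(-\beta-(a-1)\min\{\beta,\ln(N/a^2)\}\big).$$

This is $e^{-(1-o(1))\Lambda}$, because $\ln a=o(K)$ and $\beta>K/2$.

If $a>K^{15}$, put $k=K^{14}$. Separating the events $t>k$ and $t\le k$ gives

$$p\le e^{-\beta k}+e^{-\beta}N^k(k/N)^a.$$

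The first term is at most $e^{-\Lambda}$, since $\Lambda\le\beta+aK\le\beta k$. The second equals $\exp(-\beta-(1-o(1))a\ln N)$. Again $\lambda\ge(1-o(1))\Lambda$. ■

**Proof of Lemma 2:** Let $\phi(s)=\mathbf E(s^Z)$. By symmetry, $\phi'(s)=\nu\,\mathbf E(s^{Z^*-1})$. For nonnegative integers $x,y$ we have $|s^x-s^y|\le\min\{1,(1-s)|x-y|\}$. Thus, uniformly on the range $\nu(1-s)\le c$,

$$|\phi'(s)-\nu\phi(s)|\le\nu\,\mathbf E\min\{1,\ c|Z^*-1-Z|/\nu\}=o(\nu).$$

On this range, whose length is at most $c/\nu$, the function $\phi(s)e^{\nu(1-s)}$ has derivative $o(\nu)$. It equals 1 at $s=1$, so it is $1+o(1)$ throughout. ■

**Proof of Lemma 3:** Let $k=\min\{K,n-K\}$. If $k$ is bounded, then $v\to0$ and the claim is clear. So assume $k\to\infty$, and put $r=k/100$. Since $L\ge k\ln(n/k)\ge k\ln2$,

$$\sum_{j\le r}\binom Kj\binom{n-K}j\le\Big(\frac{e^2K(n-K)}{r^2}\Big)^r\le\Big(\frac{10^4e^2n}{k}\Big)^r\le e^{0.2L}.$$

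The terms with $1\le j\le r$ therefore contribute at most $e^{-0.8L+v/2}\le e^{-0.05L}$.

For $j>r$ we have $v2^{-j}\le1.5k2^{-r}\ln n$. If $n\le k^4$, this tends to zero and we are done.

If $n>k^4$, it shows that $e^{v2^{-j}}=n^{o(1)}$. The sum $\sum_{j<k}h_j$ is the probability that a random $k$-set meets a fixed one (take complements if $k<K$). It is at most $k^2/n\le n^{-1/2}$, so the terms with $r<j<k$ contribute $o(1)$. The term $j=k$ occurs only if $k=n-K$, and then $v2^{-k}\to0$. ■

**Proof of Lemma 8:** We use three standard facts.

(a) If $(b_z)$ is multinomial and the $f_z$ are nonnegative and nonincreasing, then $\mathbf E\prod_zf_z(b_z)\le\prod_z\mathbf Ef_z(b_z)$ (negative association [9]).

(b) A martingale with $t$ differences bounded in absolute value by $\Delta$ ends more than $x$ below its start with probability at most $e^{-x^2/(2t\Delta^2)}$ (Azuma's inequality; see [12]).

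(c) If $W\ge0$ and $\theta\ge0$, then $\mathbf E(e^{-\theta(W-\mathbf EW)})\le e^{\theta^2\mathbf E(W^2)/2}$. This follows from $e^{-w}\le1-w+w^2/2$ for $w\ge0$.

*Increments.* Let $M=2^{K-i}\ge2$. Throw $k$ positive and $l$ negative rows independently and uniformly into $M$ boxes, and let $e^{-y(k,l)}$ be the probability that no box receives both kinds. The function $y$ is symmetric and nondecreasing, with $y(k,0)=0$ and

$$y(k,1)=-k\ln(1-1/M)\le2k/M.$$

Suppose that $l\ge1$ and there is no conflict so far. A further negative row then avoids the positive ones with probability at least $\max\{1/M,\,1-k/M\}$. Distinguishing $k\le M/2$ from $k>M/2$, we get

$$y(k,l+1)-y(k,l)\le\min\{K,\ 2Kk/M\}\qquad(l\ge1). \tag{12}$$

Consequently, for $l\ge0$ and $r\ge1$,

$$y(k,l+r)-y(k,l)\le\min\{2Krk/M,\ Kr+2k/M\}. \tag{13}$$

For $z\in\{0,1\}^I$, let $a_z$, $b_z$ and $t_z$ count the positive rows, negative rows and blocks whose projection on $I$ is $z$. Then

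$$Y_I=\sum_zy(a_z,b_z),\qquad a_z\le\sigma M.$$

Given the positive rows, $(b_z)$ is multinomial with probabilities $\rho_z=(M-t_z)/(N-t)$, and $b\rho_z\le5\beta M$. We also use the bound $\sigma\min\{1,\beta\}\le12K\beta$.

*Negative rows.* Fix the positive rows, and write $Y_I=Y'+Y''$, where $Y'=\sum_zy(a_z,\min\{b_z,1\})$. The $z$-th summands of both $Y'$ and $Y''$ are nondecreasing in $b_z$.

The $z$-th summand of $Y'$ has second moment at most

$$(2a_z/M)^2\min\{1,5\beta M\}\le4a_z\sigma\min\{1,5\beta\}=O(K\beta a_z),$$

and we apply (c) to it.

By (12), the $z$-th summand $W$ of $Y''$ has increments in $[0,\ell]$, where $\ell^2\le2K^2a_z/M$. Expose the $b$ Bernoulli variables $\eta$ that sum to $b_z$ one at a time. Each martingale difference of $W$ has the form $d(\eta-\rho_z)$, with $d\in[0,\ell]$ determined by the past. Applying (c) to $d\eta$ at each step gives

$$\mathbf E(e^{-\theta(W-\mathbf EW)})\le e^{\theta^2\ell^2b\rho_z/2}\le e^{5\theta^2K^2\beta a_z}.$$

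By (a), $\sum_za_z=a$ and (8), each $Y\in\{Y',Y''\}$ satisfies

$$\mathbf E(e^{-\theta(Y-\mathbf EY)})\le e^{O(\theta^2K^2\sigma\lambda)}.$$

Hence each falls more than $x/3$ below its conditional mean with probability at most $\exp(-\Omega(x^2/(K^2\sigma\lambda)))$.

*Positive rows.* The conditional mean of $Y_I$ is $G=\sum_z\mathbf E\,y(a_z,B_z)$, where $B_z$ is binomial with parameters $b$ and $\rho_z$. Exchange the contents of two cells. This affects at most two summands. In each of them, it changes $a_z$ by at most $\sigma$ and $t_z$ by at most 1.

By (13) and the symmetry of $y$, the change in $a_z$ alters the summand by at most

$$\min\{10K\sigma\beta,\ K\sigma+10\beta\}\le10K\sigma\min\{1,\beta\}+10\beta=O(K^2\beta).$$

For the change in $t_z$, couple the two binomial variables monotonically. Their difference has mean at most $b/(N-t)\le5\beta$. By (13), this alters the summand by at most

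$$5K\beta+2\sigma\min\{1,5\beta\}=O(K\beta).$$

Now expose the cells of the $t$ blocks one at a time. For two choices of the next cell, exchanging these two cells is a bijection between the equally likely completions. The martingale differences of $G$ are therefore $O(K^2\beta)$. By (8), $\beta^2t\le2\sigma\lambda$. Thus (b) shows that $G$ falls more than $x/3$ below its mean with probability at most $\exp(-\Omega(x^2/(K^4\sigma\lambda)))$.

Adding the bounds for $Y'$, $Y''$ and $G$ proves the lemma. ■
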